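# Estimating the Optimal Risk of Any Testable Class of Relations with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Testing* decides whether a hypothesis class contains an unknown target, and *estimation* determines the smallest error that the class can attain. For dense graphs, Fischer and Newman proved that every testable class is estimable. Whether this costs only polynomially many more samples has remained open, and the best general bound is doubly exponential. We show that the overhead is polynomial. The result covers relations of any fixed arity $r$, arbitrary distributions of objects, and classes defined through hidden labels. It therefore also makes nondeterministic and ordinary testing polynomially equivalent, for graphs and for hypergraphs. Our main tool is a bound for empirical risk minimization over *all* functions of $r$ objects. If labels have $\beta$ bits and the loss inspects $q$ objects, then $O_r(q(q^r\beta/\varepsilon^2)^{2^r})$ objects suffice to estimate the optimal risk within $\varepsilon$. We also prove that the exponent $2^r$ of $\beta$ is optimal for every $r$.

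## 1 Introduction

Link prediction, similarity learning, and preference learning all predict a relation among several objects. Before fitting a model to such data, one would like to know how small an error the model class can attain. This number can often be found from far fewer objects than learning requires.

Let $\mathcal X$ be a domain of objects, and let $\mathcal C$ be a class of hypotheses $f:\mathcal X^r\to\Sigma$. The learner draws objects at random and observes the target relation among them. A *tester* distinguishes targets in $\mathcal C$ from targets far from $\mathcal C$ [1]. An *estimator* approximates the distance from the target to $\mathcal C$ [2], which is the optimal risk of agnostic learning.

For example, let the target be a social network, and let $\mathcal C$ consist of the networks with some community structure. A tester may reject a network because of a small amount of noise. An estimator reports how much of the network the structure explains.

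Fischer and Newman [3] turned any tester for a graph property into an estimator, with a tower-type increase in the number of queries. The question of a polynomial increase was studied in [4, 5, 6]. The best bounds we know are due to Gishboliner, Kushnir, and Shapira [6]. They are exponential for hereditary properties and doubly exponential in general. These arguments use regular partitions, whose number of parts is already exponential.

**Our contributions.**

We settle this question affirmatively. Our estimator treats every label on the sample as a free variable, and minimizes the empirical error plus the empirical rejection rate of the tester. The minimizer may overfit, but we show that the minimum *value* is accurate.

First, we prove that the behavior of any learner on a few of its training objects can be imitated by a random hypothesis that is independent of the data. This yields a polynomial sample bound for the optimal risk over all relations, with no complexity term.

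Second, we apply this bound to testing. If a graph property is testable with $Q(\varepsilon)$ queries, then its distance can be estimated from $\tilde O(Q(\varepsilon/2)^9/\varepsilon^8)$ random vertices. The same holds for nondeterministic testers, and polynomial bounds hold for hypergraphs of every fixed uniformity.

Third, we determine the dependence on the label length. At a fixed small accuracy, estimating the optimal risk over all $r$-ary relations with $\beta$-bit labels takes $\Theta(\beta^{2^r})$ objects in the worst case.

## 2 Related Works

Joos, Kim, Kühn, and Osthus [7] extended the qualitative equivalence of testing and estimation to hypergraphs, using hypergraph regularity. Lovász and Vesztergombi [8] proved that nondeterministically testable graph properties are testable, without an explicit bound. Gishboliner and Shapira [9] gave a tower-type bound, and Karpinski and Markó [10] reduced it to a tower of constant height. For ordinary classification, Blais and Yoshida [11] characterized the classes testable from constantly many examples. Blum and Hu [12] and Kong and Valiant [13] estimated the optimal risk of particular classes without learning them.

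For $r=1$, minimizing over all labelings is a dense constraint satisfaction problem, and its subsampling is well studied [14, 15]. Bei and Wu [16] obtained the optimal sample size $O(\varepsilon^{-2})$ for fixed constraint size and alphabet; see also [17]. Bernasconi et al. [18] obtained a bound polynomial in the constraint size and the label length. The polynomial bound in Theorem 2 is thus new for $r\ge2$. In that case the variables sit on tuples of objects and are not sampled independently. The bound stated in [15, Theorem 4.1] is linear in the label length, whereas Theorem 4 below gives a quadratic lower bound already for $r=1$.

Our upper bound builds on three known ideas.

- Conditioning on a few coordinates removes correlations, by an entropy argument [19, 20].
- Exchangeable arrays have a level-by-level representation, which can be built from reference vertices [21, 22].
- A variable of small entropy carries little information about a typical sample point [23].

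We combine them into a finite representation with polynomial bounds that preserves the joint law of the labels and the objects. Our lower bound uses self-correction [24] and a recursion on rows and columns like that of short probabilistically checkable proofs [25].

## 3 Problem Formulation

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. Let $\Sigma$ be a finite set with $\beta=\lceil\log_2|\Sigma|\rceil\ge1$, and let $q\ge r\ge1$. We write $\mathcal F$ for the class of all measurable $f:\mathcal X^r\to\Sigma$.

For a finite index set $U$, a family $x\in\mathcal X^U$, and $e\in U^r$, put $x_e=(x_{e_1},\dots,x_{e_r})$. Entries of $e$ may repeat, and $\operatorname{supp}e$ denotes the set of its entries. The labeling induced by $f$ is
$$f[x]=(f(x_e))_{e\in U^r}.$$
A labeling $y\in\Sigma^{U^r}$ is *consistent* with $x$ if $x_e=x_{e'}$ implies $y_e=y_{e'}$. Equivalently, $y=f[x]$ for some $f\in\mathcal F$.

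### 3.1 Losses on Several Objects

A loss is a measurable map $\ell:\mathcal X^q\times\Sigma^{[q]^r}\to[0,1]$. Examples are triplet losses, listwise ranking losses, and penalties for intransitivity. For iid objects $X_1,\dots,X_n\sim\mu$, define
$$R(f)=\mathbb E\,\ell(X_{[q]},f[X_{[q]}]),\qquad R_n(f)=\frac{(n-q)!}{n!}\sum_{I}\ell(X_I,f[X_I]),$$
where $I$ ranges over the ordered $q$-tuples of distinct indices. Put $R^*=\inf_{\mathcal F}R$ and $R_n^*=\min_{\mathcal F}R_n$. The latter is a minimum over finitely many consistent labelings.

### 3.2 Testing and Estimation

Let $\mathcal C\subseteq\mathcal F$ be nonempty. A *$(q,\alpha)$-tester* for $\mathcal C$ under $\mu$ is a randomized decision rule that sees $(X_{[q]},f[X_{[q]}])$ and satisfies two conditions.

- If $f\in\mathcal C$, it rejects with probability at most $1/3$.
- If $\mu^r(f\ne h)>\alpha$ for all $h\in\mathcal C$, it rejects with probability at least $2/3$.

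Let $c:\mathcal X^r\times\Sigma\to[0,1]$ be a measurable cost, observed only on tuples of sampled objects. Our goal is to estimate
$$L^*=\inf_{h\in\mathcal C}L(h),\qquad L(h)=\mathbb E\,c(X_{[r]},h(X_{[r]})).$$
For $c(x,y)=\mathbf 1\{y\ne g(x)\}$, this is the distance from the target $g$ to $\mathcal C$. The cost may also ignore part of the label, which then acts as a hidden variable.

## 4 Estimation of the Optimal Risk

This section bounds the difference between $R_n^*$ and $R^*$. The main step replaces a labeling fitted to the sample by a hypothesis defined on the whole domain.

### 4.1 Imitation of a Learner by Conditioning on Anchors

Let $X=(X_1,\dots,X_n)$ be iid, and let $Y\in\Sigma^{[n]^r}$ be a random labeling. We call $(X,Y)$ *exchangeable* if its law is unchanged when one permutation of $[n]$ is applied to all indices of $X$ and $Y$. The fitted labels of any learner have this property if the learner first shuffles its input.

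Choose disjoint sets of *anchors* $T_1,\dots,T_r\subseteq[n]$, with sizes $m=(m_1,\dots,m_r)$ and union $T$. For $0\le j\le r$, define
$$\mathcal S_j=\bigl\{S_{j+1}\cup\dots\cup S_r:\ S_i\subseteq T_i\cup\dots\cup T_r,\ |S_i|\le1\bigr\}.$$
In particular, $\mathcal S_r=\{\emptyset\}$. For $A\subseteq[n]\setminus T$ with $|A|=j\le r$, let
$$Z_A=\bigl(Y_e:\ \operatorname{supp}e=A\cup S\text{ for some }S\in\mathcal S_j\bigr).$$
Finally, for nonempty $A$, put
$$\Gamma=(X_T,Z_\emptyset),\qquad W_A=\bigl(\Gamma,\ X_A,\ (Z_B)_{\emptyset\ne B\subsetneq A}\bigr).$$

For graphs, $Z_{\{u,v\}}$ holds the labels between $u$ and $v$, and $Z_{\{u\}}$ records how $u$ is joined to $T_2$. The variable $\Gamma$ contains such records for all the anchors.

Let $\kappa_j$ be a conditional law of $Z_A$ given $W_A$, where $|A|=j\ge1$. By exchangeability, its average over the permutations of $A$ is again such a conditional law, and the same kernel serves every $A$ of size $j$. We therefore take $\kappa_j$ to commute with renaming the elements of $A$.

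For any finite index set $U$ disjoint from $T$ and any $x\in\mathcal X^U$, the following *imitation procedure* produces a labeling.

1. Draw $\Gamma$ from its marginal law.
2. Go through the nonempty $A\subseteq U$ with $|A|\le r$ in order of size. Form $W_A$ from $\Gamma$, $x_A$, and the earlier draws. Draw $Z_A\sim\kappa_{|A|}(\cdot\mid W_A)$ with fresh randomness.
3. Give $e\in U^r$ the label that it has in $Z_{\operatorname{supp}e}$.

The law of the output commutes with renaming $U$. Its restriction to $U'\subseteq U$ is the law obtained by running the procedure on $x_{U'}$.

### 4.2 Analysis of the Imitation Error

For $\varepsilon\in(0,1)$, define
$$n_0(q,\varepsilon)=q\left(\frac{6r^{r+1}q^r\beta}{\varepsilon^2}\right)^{2^r}.$$

**Theorem 1.** *Let $X\sim\mu^n$ with $n\ge n_0(q,\varepsilon)$. Suppose that $(X,Y)$ is exchangeable and that $Y$ is consistent with $X$. Then there is a random hypothesis $F\in\mathcal F$, independent of $X$, such that the laws of*
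$$(X_{[q]},Y|_{[q]^r})\qquad\text{and}\qquad(X_{[q]},F[X_{[q]}])$$
*are within total variation distance $\varepsilon$.*

Applying this to an empirical minimizer gives the following bound.

**Theorem 2.** *For every $\mu$, every loss, and $n\ge n_0(q,\varepsilon)$, we have $R^*-\varepsilon\le\mathbb ER_n^*\le R^*$. Moreover, with probability at least $1-2e^{-t}$,*
$$R_n^*-q\sqrt{\frac t{2n}}\ \le\ R^*\ \le\ R_n^*+\varepsilon+q\sqrt{\frac t{2n}}.$$

Appendix B contains all proofs. Uniform convergence over $\mathcal F$ fails in general, so the hypothesis that witnesses the upper bound need not be the empirical minimizer. It is a realization of $F$, whose law depends on $\mu$. The estimator never has to compute it.

## 5 Risk Estimation with a Tester

We now express membership in $\mathcal C$ as a loss, so that Theorem 2 applies to every testable class.

### 5.1 Algorithm for a Testable Class

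Let $k$ be the smallest odd integer with $k\ge18\ln(1/\varepsilon)$. Run the tester on $k$ disjoint blocks of $q$ objects, and let $\tau(x,f[x])$ be the probability, over its internal randomness, that a majority of the runs reject. On $kq$ objects, define
$$\ell(x,f[x])=\tfrac12\Bigl(c(x_{[r]},f(x_{[r]}))+\tau(x,f[x])\Bigr).\tag{1}$$
The estimator is $\hat L=2R_n^*$ for this loss.

**Theorem 3.** *Suppose that $\mathcal C$ has a $(q,\alpha)$-tester under $\mu$, and let $n\ge n_0(kq,\varepsilon)$. For every cost $c$, with probability at least $0.99$,*
$$L^*-\alpha-5\varepsilon\le\hat L\le L^*+3\varepsilon .$$

The algorithm uses only the sample and the tester. A distribution-free tester therefore gives a distribution-free estimator. No symmetry of $\mathcal C$ is required. For binary classification, the sample size is $\tilde O(q^3/\varepsilon^4)$.

### 5.2 Graphs and Hypergraphs

Consider $r$-uniform hypergraphs on $[N]$. The distance between two of them is the number of $r$-sets on which they differ, divided by $N^r$. Properties are nonempty and invariant under isomorphism. Their testers may be adaptive, have two-sided error, and depend on $N$.

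Following [8], a *certificate* colors the ordered $r$-tuples of distinct vertices from a fixed finite palette. Its *shadow* is the hypergraph in which a fixed rule decides, from the colors on the orderings of each $r$-set, whether that set is an edge. Distances between certificates are defined as for hypergraphs. A property is *nondeterministically testable* with $Q(\alpha)$ queries if it consists of the shadows of a certificate property that is testable with $Q(\alpha)$ queries at distance $\alpha$.

**Corollary 1.** *Let $\mathcal P$ be a property of $r$-uniform hypergraphs that is testable, or nondeterministically testable, with $Q(\alpha)\ge1$ queries. Then the distance to $\mathcal P$ can be estimated within $\varepsilon$, with probability at least $0.99$, by inspecting the hypergraph induced on*
$$O\!\left(\frac{\bigl(Q(\varepsilon/2)\log(2/\varepsilon)\bigr)^{r2^r+1}}{\varepsilon^{2^{r+1}}}\right)$$
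*vertices. The constant depends only on $r$ and the palette.*

The number of queries is at most the $r$-th power of this bound, so it is also polynomial in $Q(\varepsilon/2)$ and $1/\varepsilon$.

## 6 Lower Bound Analysis

The degree of $n_0$ grows exponentially with $r$, because each level of anchors squares the label length. The next theorem shows that no estimator of $R^*$ avoids this growth.

**Theorem 4.** *For each $r\ge1$ there are $c_r,\varepsilon_r>0$ with the following properties. Call an estimator accurate if, under every $\mu$, it is within $\varepsilon_r$ of $R^*$ with probability at least $2/3$.*

*(a) For every sufficiently large $\beta$, there are a finite domain and a loss with $q=r+1$ and $\Sigma=\{0,1\}^\beta$ for which every accurate estimator needs $n\ge c_r\beta^{2^r}$.*

*(b) If $r\ge2$, then for every sufficiently large $q$, there are a finite domain and a loss with $\Sigma=\{0,1\}$ for which every accurate estimator needs $n\ge c_rq^{2^{r-1}}$.*

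Part (a) matches the dependence on $\beta$ in Theorem 2. For binary labels and $r\ge2$, the optimal exponent of $q$ lies between $2^{r-1}$ and $r2^r+1$.

## 7 Conclusions

We studied how many objects are needed to estimate the optimal risk of a class of relations. (1) The minimum empirical risk over all relations is accurate at a polynomial sample size, whose dependence on the label length is optimal. (2) Every tester, including a nondeterministic one, yields a distance estimator with polynomial overhead.

We have not determined the best exponents of $q$ and $1/\varepsilon$. Our guarantees concern samples and queries, since the estimator is computed by exhaustive search over the labelings of the sample.

## References

[1] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[2] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

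[3] E. Fischer, I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.

[4] C. Hoppen, Y. Kohayakawa, R. Lang, H. Lefmann, H. Stagni. Estimating parameters associated with monotone properties. arXiv:1707.08225.

[5] N. Fiat, D. Ron. On efficient distance approximation for graph properties. *SODA*, 2021.

[6] L. Gishboliner, N. Kushnir, A. Shapira. Testing versus estimation of graph properties, revisited. arXiv:2305.05487.

[7] F. Joos, J. Kim, D. Kühn, D. Osthus. A characterization of testable hypergraph properties. *FOCS*, 2017.

[8] L. Lovász, K. Vesztergombi. Non-deterministic graph property testing. *Combin. Probab. Comput.*, 2013.

[9] L. Gishboliner, A. Shapira. Deterministic vs non-deterministic graph property testing. *Israel J. Math.*, 2014.

[10] M. Karpinski, R. Markó. Complexity of nondeterministic graph parameter testing. arXiv:1408.3590.

[11] E. Blais, Y. Yoshida. A characterization of constant-sample testable properties. *Random Struct. Algorithms*, 2019.

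[12] A. Blum, L. Hu. Active tolerant testing. *COLT*, 2018.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[15] B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. arXiv:0911.5526.

[16] X. Bei, W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.

[17] I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.

[18] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

[19] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

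[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[21] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.

[22] T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probab. Surveys*, 2008.

[23] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[24] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[25] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

## A Standard Inequalities

Entropy $H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are measured in nats. Besides their chain rules, we use three standard facts.

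- **Pinsker's inequality.** $\mathrm{TV}(P,\tilde P)\le\sqrt{\mathrm{KL}(P\|\tilde P)/2}$.
- **Superadditivity.** If $V_1,\dots,V_J$ are independent given $W$, and $Z$ takes finitely many values, then $\sum_iI(Z;V_i\mid W)\le H(Z)$.
- **McDiarmid's inequality.** Suppose that a function of $n$ independent variables changes by at most $a$ when one variable is changed. Then it is within $a\sqrt{nt/2}$ of its mean with probability at least $1-2e^{-t}$.

## B Proofs

### B.1 Proof of Theorem 1

We first establish two lemmas. For $|A|=j$, put
$$h_j(m)=H(Z_A\mid W_A).$$
By exchangeability, this depends only on $j$ and the anchor sizes $m$. Let $\mathbf e_j$ be the $j$-th unit vector.

Take the anchors outside $[q]$. List the nonempty subsets of $[q]$ of size at most $r$ in order of nondecreasing size, and let
$$V_A=\bigl(\Gamma,\ X_{[q]},\ (Z_B)_{B\text{ listed before }A}\bigr).$$
Note that $W_A$ is a function of $V_A$.

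**Lemma 1.** *If $A\subseteq[q]$ and $1\le|A|=j\le r$, then $H(Z_A\mid V_A)\ge h_j(m+(q-j)\mathbf e_j)$.*

*Proof.* Set $T_j'=T_j\cup([q]\setminus A)$ and $T_i'=T_i$ for $i\ne j$. Primes denote the objects defined from these anchors. The family $\mathcal S_j$ involves only $T_{j+1},\dots,T_r$, so $Z'_A=Z_A$. It suffices to show that $V_A$ is a function of $W'_A$.

The objects $X_T$ and $X_{[q]}$ are contained in $(X_{T'},X_A)$. Every label in $V_A$ has support $B\cup S$, where $B\subseteq[q]$ may be empty, $B\ne A$, $i=|B|\le j$, and $S\in\mathcal S_i$.

Put $B_0=B\cap A$ and $i_0=|B_0|$. Then $B_0\subsetneq A$. The $i-i_0$ elements of $B\setminus A$ lie in $T'_j$. Since $i\le j$, they may serve as the singletons $S_{i_0+1},\dots,S_i$ in the definition of $\mathcal S'_{i_0}$. Hence $(B\setminus A)\cup S\in\mathcal S'_{i_0}$. The label is thus a coordinate of $Z'_{B_0}$, which is part of $W'_A$. ∎

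Let $P$ be the true law of $(\Gamma,X_{[q]},(Z_A)_A)$, where $A$ runs over the list. Let $\tilde P$ be its law when $X_{[q]}\sim\mu^q$ and the other variables come from the imitation procedure.

**Lemma 2.** *If $n\ge n_0(q,\varepsilon)$, then some choice of $m$ gives $\mathrm{KL}(P\|\tilde P)\le\varepsilon^2$.*

*Proof.* Let $K=\lceil(r+1)/\varepsilon^2\rceil\le3r/\varepsilon^2$. Starting from $b_r=r^r\beta$, define for $j=r,\dots,1$
$$M_j=Kq^{j+1}b_j,\qquad b_{j-1}=2M_jb_j .$$
Then $M_{j-1}\ge2M_j$ for $j\ge2$. Since $\sum_{j=1}^r(j+1)2^{j-1}=r2^r$, solving the recursion gives
$$2Kqb_0=q(2Kq^rb_r)^{2^r}\le n.\tag{2}$$

Suppose that $m_i<M_i$ for all $i>j$. Then
$$|\mathcal S_j|\le\prod_{i>j}(1+m_i+\dots+m_r)\le\prod_{i>j}2M_i .$$
At most $r^r$ tuples have a given support. Therefore
$$H(Z_A)\le b_j\qquad\text{for }|A|=j,\tag{3}$$
whatever the values of $m_1,\dots,m_j$.

Now let $m_i<M_i$ for all $i$. The chain rule and Lemma 1 give
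$$\begin{aligned}\mathrm{KL}(P\|\tilde P)&=I(\Gamma;X_{[q]})+\sum_A\bigl(H(Z_A\mid W_A)-H(Z_A\mid V_A)\bigr)\\&\le I(\Gamma;X_{[q]})+\sum_{j=1}^r\binom qj\bigl(h_j(m)-h_j(m+(q-j)\mathbf e_j)\bigr).\end{aligned}\tag{4}$$

Consider the first term. We have $|T|\le2M_1\le b_0$, so by (2) there are $Kb_0$ disjoint blocks of $q$ indices outside $T$. Their objects are independent of each other and of $X_T$. By exchangeability, each block $J$ satisfies
$$I(\Gamma;X_{[q]})=I(\Gamma;X_J)=I(Z_\emptyset;X_J\mid X_T).$$
Superadditivity and (3) now give $I(\Gamma;X_{[q]})\le1/K$.

For the remaining terms, draw the $m_j$ independently and uniformly from $\{0,\dots,M_j-1\}$. Fix all coordinates except $m_j$. The sum over $m_j$ of $h_j(m)-h_j(m+(q-j)\mathbf e_j)$ telescopes. At most $q$ terms with a positive sign remain, and each is at most $b_j$ by (3). The $j$-th summand in (4) thus has mean at most $q^{j+1}b_j/M_j=1/K$.

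The mean of (4) is at most $(r+1)/K\le\varepsilon^2$, so some $m$ satisfies the claim. ∎

*Proof of Theorem 1.* Fix $m$ as in Lemma 2. By Pinsker's inequality, the true and the imitated labeled $q$-samples are within total variation distance $\varepsilon/\sqrt2$.

We first deal with repeated objects. For $x\in\mathcal X^q$, let $\sigma(i)=\min\{i':x_{i'}=x_i\}$, and define
$$\Pi(x,y)=\bigl(x,(y_{\sigma\circ e})_{e\in[q]^r}\bigr).$$
This map fixes consistent pairs, so it preserves the true law. It cannot increase total variation distance. By the restriction property in Section 4.1, it sends the imitated law to the following law $P^\circ$: draw $x\sim\mu^q$, run the procedure on the distinct objects of $x$, and copy the labels to the repetitions. Hence the true law is within $\varepsilon/\sqrt2$ of $P^\circ$.

It remains to approximate $P^\circ$ by a random measurable hypothesis. Choose a finite measurable partition of $\mathcal X$ such that, with probability at least $1-\varepsilon/4$, no two distinct objects among $X_{[q]}$ share a cell. Such a partition exists because a standard Borel space has a refining sequence of finite partitions that separates points. Order the cells.

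Independently of $X$, draw a copy of $\Gamma$ and an independent uniform variable on $[0,1]$ for every nonempty set of at most $r$ cells. On any set $U\subseteq\mathcal X$ of objects in distinct cells, run the procedure with this $\Gamma$. To draw $Z_A$, list $A$ in the order of its cells, and invert the distribution function of $\kappa_{|A|}(\cdot\mid W_A)$ at the uniform variable attached to those cells.

For these fixed random draws, $Z_A$ is a measurable function of the objects in $A$ and does not depend on $U$. Define $F(x_1,\dots,x_r)$ as the corresponding label in $Z_{\{x_1,\dots,x_r\}}$. If two distinct arguments share a cell, use a fixed label.

Whenever the distinct objects of $x\in\mathcal X^q$ lie in distinct cells, different sets $A$ use different uniform variables. Then $F[x]$ has exactly the conditional law prescribed by $P^\circ$. The total error is at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. ∎

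### B.2 Proof of Theorem 2

For each fixed $f$, we have $\mathbb ER_n^*\le\mathbb ER_n(f)=R(f)$. Hence $\mathbb ER_n^*\le R^*$.

Choose $Y$ uniformly among the consistent labelings that minimize the empirical risk. Then $(X,Y)$ is exchangeable, and Theorem 1 gives
$$\mathbb ER_n^*=\mathbb E\,\ell(X_{[q]},Y|_{[q]^r})\ge\mathbb E R(F)-\varepsilon\ge R^*-\varepsilon .$$

Changing one object changes every $R_n(f)$ by at most $q/n$, and so it changes $R_n^*$ by at most $q/n$. McDiarmid's inequality completes the proof. ∎

### B.3 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By Hoeffding's inequality, the majority tester errs with probability at most $e^{-k/18}\le\varepsilon$. For the loss (1), $2R(f)$ equals $L(f)$ plus the probability that this tester rejects $f$. Taking $f\in\mathcal C$ shows that $2R^*\le L^*+\varepsilon$.

Now take any $f\in\mathcal F$. If $\mu^r(f\ne h)\le\alpha$ for some $h\in\mathcal C$, then $2R(f)\ge L(f)\ge L^*-\alpha$. Otherwise $2R(f)\ge1-\varepsilon\ge L^*-\varepsilon$. Thus
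$$L^*-\alpha-\varepsilon\le2R^*\le L^*+\varepsilon .$$

Apply Theorem 2 with $kq$ objects and $t=6$. Since $n\ge36(kq)^3/\varepsilon^4$, the deviation term is at most $\varepsilon$. With probability at least $0.99$ we obtain $2R^*-4\varepsilon\le\hat L\le2R^*+2\varepsilon$, and the claim follows. ∎

*Proof of Corollary 1.* Let $\mathcal Q$ be the testable certificate property. For an ordinary tester, use the hypergraph as its own certificate and take $\mathcal Q=\mathcal P$.

Let $\mu$ be uniform on $[N]$, and let $\Sigma$ be the set of possible certificate values on one $r$-set. The values of $f\in\mathcal F$ on strictly increasing tuples encode a certificate. Let $\mathcal C$ consist of those $f$ whose certificate is in $\mathcal Q$, with no restriction on the other values.

For the input hypergraph $G$, set $c(x,y)=1$ if $x$ is strictly increasing and the shadow of $y$ disagrees with $G$ on $x$. Set $c(x,y)=0$ otherwise. Then $L^*$ is the distance from $G$ to $\mathcal P$. Also, the distance from $f$ to $\mathcal C$ equals that from its certificate to $\mathcal Q$.

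Reduce the error of the tester for $\mathcal Q$ at distance $\varepsilon/2$ to $1/10$. It then touches at most $s=O(rQ(\varepsilon/2))$ vertices. If $N<2s$, read all of $G$.

Otherwise, run the tester on a uniformly permuted copy of the certificate, so that each newly touched vertex is a uniform unused vertex. Generating $s$ such vertices takes at most $2s$ iid draws in expectation. By Markov's inequality, $20s$ draws suffice with probability at least $9/10$. This is a $(20s,\varepsilon/2)$-tester for $\mathcal C$. Apply Theorem 3 with accuracy parameter $\varepsilon/10$. ∎

### B.4 Proof of Theorem 4

Let $V=\mathbb F_2^p$. A *form* on $V^d$ is a multilinear map $V^d\to\mathbb F_2$. We need three lemmas.

**Lemma 3.** *(a) Distinct forms on $V^d$ disagree on at least a fraction $2^{-d}$ of the points.*

*(b) Let $\Phi:V^d\to\mathbb F_2$. Suppose that, for each $i$, the identity*
$$\Phi(\dots,w_i,\dots)+\Phi(\dots,w_i',\dots)=\Phi(\dots,w_i+w_i',\dots)\tag{5}$$
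*fails with probability at most $\delta$ for independent uniform arguments. If $3d2^d\delta<1$, then $\Phi$ agrees with some form outside a fraction $(d+1)2^d\delta$ of the points.*

*Proof.* A nonzero form stays nonzero with probability at least $1/2$ when one argument is fixed at random. This gives (a) by induction.

For (b), define
$$\Delta(u,w)=\sum_{\omega\in\{0,1\}^d}\Phi(w_1+\omega_1u_1,\dots,w_d+\omega_du_d).$$
Fix $u$, let $w$ be uniform, and resample $w_i$ as $w_i'$. For each choice of the other coordinates of $\omega$, two applications of (5) give
$$\Phi(w_i+u_i)+\Phi(w_i')=\Phi(w_i+w_i'+u_i)=\Phi(w_i)+\Phi(w_i'+u_i)$$
except with probability $2\delta$, where we display only the $i$-th argument. Thus $\Delta$ changes with probability at most $2^d\delta$. Resampling all $d$ coordinates shows that $\Delta(u,w)$ equals some value $\varphi(u)$ with probability at least $1-d2^d\delta$.

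Displaying again only the $i$-th arguments, we have the identity
$$\Delta(u_i+u_i',w_i)=\Delta(u_i,w_i)+\Delta(u_i',w_i+u_i).$$
Since $3d2^d\delta<1$, some $w$ makes all three terms equal to their values under $\varphi$. Hence $\varphi$ is a form.

Finally, for uniform $u$ and $w$, collapsing the sum one coordinate at a time uses (5) fewer than $2^d$ times. So $\Delta(u,w)=\Phi(u)$ except with probability $2^d\delta$. ∎

Let $D=2^r$. In the next lemma, $\mathcal X$ is any finite set whose objects $z$ carry a coordinate $w(z)\in V^D$ that is uniform under $\mu$. For $\Lambda\subseteq[D]$, let $z_\Lambda\in V^\Lambda$ be the corresponding part of $w(z)$.

A *proof of depth $j$* assigns a string to every tuple of at most $j$ objects, including the empty tuple. A form $\varphi$ *satisfies the claim* $(s,a)$ if $\varphi(s)=a$.

**Lemma 4.** *Let $|\Lambda|=2^j$ and $k\ge0$. There is a verifier that receives $k$ claims and has access to a proof of depth $j$ with strings of length $O_{j,k}(p)$. It draws $j+1$ objects from $\mu$ and reads only entries at tuples of these objects. The proof also defines an output $g(z)\in\mathbb F_2$, computed from $z$ and the entries at tuples made of $z$ alone. The following hold.*

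1. *If a form $\varphi$ on $V^\Lambda$ satisfies the claims, then some proof is always accepted and has output $g(z)=\varphi(z_\Lambda)$.*
2. *For each $\eta>0$ there is $\delta=\delta(j,k,\eta)>0$ with this property. If a proof is rejected with probability at most $\delta$, then some form $\varphi$ satisfies the claims and $\mu\{z:g(z)\ne\varphi(z_\Lambda)\}\le\eta$.*
3. *If $j\ge1$ and $k=0$, the empty tuple is not used.*

*Proof.* For $j=0$, the proof is a linear form $\varphi$, stored at the empty tuple. The verifier checks the claims, and the output is $\varphi(z_\Lambda)$.

For $j\ge1$, split $\Lambda$ into halves $\Lambda'$ and $\Lambda''$. Write $z_\Lambda=(u(z),v(z))$ and $s=(s',s'')$ accordingly. At the tuple $(z)$, the proof stores the output bit $g(z)$ and a bit $a_s(z)$ for each claim. It also contains the following proofs of depth $j-1$.

- For each $z$, a *row proof* on $\Lambda''$, with the claims $(v(z),g(z))$ and all $(s'',a_s(z))$. Its output is denoted $\mathrm{row}_z$.
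- For each $z$, a *column proof* on $\Lambda'$, with no claims. Its output is denoted $\mathrm{col}_z$.
- For each claim $(s,a)$, a *claim proof* on $\Lambda'$, with the claim $(s',a)$. Its output is denoted $g_s$.

The row and column proofs of $z$ are stored at tuples beginning with $z$. The depth, the string length, and item 3 are then as stated.

The verifier draws $z_0,\dots,z_j$. Using $z_1,\dots,z_j$, it verifies the row and column proofs of $z_0$ and all claim proofs. It also checks that
$$\mathrm{row}_{z_0}(z_1)=\mathrm{col}_{z_1}(z_0),\qquad g_s(z_0)=a_s(z_0)\ \text{ for every claim}.$$
Item 1 follows by using the forms $\varphi(u(z),\cdot)$, $\varphi(\cdot,v(z))$, and $\varphi(\cdot,s'')$.

For item 2, let $o(1)$ denote quantities that vanish as $\delta\to0$, at a rate depending only on $j$ and $k$. By Markov's inequality, outside a set of $z$ of measure $\sqrt\delta$, the row and column proofs of $z$ are rejected with probability at most $\sqrt\delta$. For these $z$, induction gives forms $\varphi_z$ on $V^{\Lambda''}$ and $\psi_z$ on $V^{\Lambda'}$ that match the respective outputs with probability $1-o(1)$, and
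$$\varphi_z(v(z))=g(z),\qquad\varphi_z(s'')=a_s(z).\tag{6}$$
Take both forms to be zero for the other $z$. For independent $z$ and $z'$, the first check gives
$$\varphi_z(v(z'))=\psi_{z'}(u(z))\qquad\text{with probability }1-o(1).$$

The pair $(u(z),v(z'))$ is uniform on $V^\Lambda$. Given that it equals $(u,v)$, the two sides are independent bits. Let $\Phi(u,v)$ be the more likely value of the left side. A bit differs from its more likely value no more often than it differs from an independent bit. Hence both sides equal $\Phi(u(z),v(z'))$ with probability $1-o(1)$.

Because $\varphi_z$ and $\psi_{z'}$ are forms, $\Phi$ satisfies (5) in every coordinate with probability $1-o(1)$. Lemma 3(b) gives a form $\varphi$ that agrees with $\Phi$ outside a fraction $o(1)$. By Lemma 3(a), $\varphi_z=\varphi(u(z),\cdot)$ with probability $1-o(1)$. Then (6) gives
$$g(z)=\varphi(z_\Lambda),\qquad a_s(z)=\varphi(u(z),s'')$$
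with probability $1-o(1)$.

Finally, by induction, each claim proof yields a form on $V^{\Lambda'}$ that takes the value $a$ at $s'$ and matches $g_s$ with probability $1-o(1)$. By the second check, it agrees with $\varphi(\cdot,s'')$ outside a fraction $o(1)$. For small $\delta$, Lemma 3(a) forces the two forms to be equal. Hence $\varphi(s)=a$. ∎

**Lemma 5.** *Let $\mathcal V$ be a linear space of forms on $V^d$ with dimension at least $\gamma p^d$, where $\gamma>0$. The probability that all its members vanish at a uniform point is at most $dp^d2^{-\gamma p/2^d}$.*

*Proof.* For $d=0$, the space contains a nonzero constant. For $d\ge1$, write $\varphi=\sum_{i=1}^pw_{1,i}\,\varphi_i(w_2,\dots,w_d)$, and let
$$\mathcal V_i=\{\varphi_i:\ \varphi\in\mathcal V,\ \varphi_1=\dots=\varphi_{i-1}=0\}.$$
These spaces have dimension at most $p^{d-1}$, and their dimensions sum to $\dim\mathcal V$. So at least $\gamma p/2$ of them have dimension at least $\gamma p^{d-1}/2$.

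By induction, each such space has a member that is nonzero at $(w_2,\dots,w_d)$, except with total probability at most $(d-1)p^d2^{-\gamma p/2^d}$. Outside this event, $\mathcal V$ yields at least $\gamma p/2$ linear forms in $w_1$ with distinct leading indices. They all vanish with probability at most $2^{-\gamma p/2}$. Adding the two probabilities proves the bound. ∎

*Proof of Theorem 4(a).* Let $\mathcal X=V^D\times\mathbb F_2$, with objects $(w,y)$. Apply Lemma 4 with $j=r$ and no claims. A proof can be stored in one function $f:\mathcal X^r\to\{0,1\}^{O_r(p)}$, by using a separate field for each tuple length and padding short tuples with their last object. Choose $p=\Theta_r(\beta)$ so that the labels fit into $\beta$ bits.

On $r+1$ objects, let the loss be $1$ if the verifier rejects or if $g(x_1)\ne y_1$. Otherwise let it be $0$. Consider the following distributions, in which $w$ is uniform.

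- Under $\mu_\varphi$, we have $y=\varphi(w)$ for a form $\varphi$. Item 1 gives $R^*=0$.
- Under $\mu_0$, the bit $y$ is uniform and independent of $w$. By item 2, either a proof is rejected with probability above $\delta(r,0,1/4)$, or its output differs from $y$ with probability at least $1/4$. Thus $R^*\ge\delta_r:=\min\{\delta(r,0,1/4),1/4\}$.

Let $n\le p^D/2$. The forms that vanish at any $n$ given points form a space of dimension at least $p^D/2$. By Lemma 5, the evaluations at the $n$ sampled points are linearly independent functionals on the space of forms, except with probability at most
$$Dp^{2D}2^{-p/2^{D+1}}.$$
This tends to zero as $p\to\infty$.

When the evaluations are independent, a uniformly random form gives independent uniform bits at the sampled points. The total variation distance between $\mu_0^n$ and the average of the $\mu_\varphi^n$ therefore tends to zero. An accurate estimator with $\varepsilon_r\le\delta_r/3$ would force this distance to be at least $1/3$. Hence $n>p^D/2=\Omega_r(\beta^{2^r})$. ∎

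*Proof of Theorem 4(b).* Take the construction of (a) with arity $r-1$ and $\beta=\lfloor(q-r)/3\rfloor$. Append to every object $z$ an independent uniform vector $\rho(z)\in\mathbb F_2^\beta$. Lemma 4 allows extra coordinates, so the risk bounds and the indistinguishability in (a) still hold.

For $f:\mathcal X^r\to\mathbb F_2$, the new loss uses $r$ objects $x$ and $3\beta$ further objects. For each $e\in[r]^{r-1}$, it seeks $\lambda\in\mathbb F_2^\beta$ such that
$$\langle\lambda,\rho(z)\rangle=f(x_e,z)$$
for all the further objects $z$. If every such system has a unique solution, it applies the old loss to these solutions. Otherwise it returns $1$.

Under $\mu_\varphi$, encode a hypothesis of risk zero in this way. The loss is then zero whenever the vectors $\rho(z)$ span $\mathbb F_2^\beta$. Thus $R^*\le2^{-2\beta}$.

Under $\mu_0$, take any $f$. Let $\bar f(x_e)$ be a vector $\lambda$ for which $\langle\lambda,\rho(\cdot)\rangle$ is closest to $f(x_e,\cdot)$. Every other vector disagrees with $f(x_e,\cdot)$ with probability at least $1/4$. So some system has a solution other than $\bar f(x_e)$ with probability at most $r^{r-1}2^\beta(3/4)^{3\beta}$, which tends to zero. The old risk of $\bar f$ is at least $\delta_{r-1}$, and hence $R^*\ge\delta_{r-1}-o(1)$ as $q\to\infty$.

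For $\varepsilon_r\le\delta_{r-1}/3$ and large $q$, the argument of (a) gives $n=\Omega_r(\beta^{2^{r-1}})=\Omega_r(q^{2^{r-1}})$. ∎
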